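\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\Jw}{\bar{\mathcal{J}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Minimax Guarantees for Risk-Aware Control of Systems with\\
Quasi-Cone-Bounded Nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how closely Riccati-type controllers approach the best possible
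guarantee in risk-aware control of stochastic systems with quasi-cone-bounded
nonlinearities. Patel and Chapman gave an affine controller and an upper bound on
its cost. We use a recursion with one multiplier per stage, whose optimized bound
is never larger. When the stage cost dominates a multiple of the cone, we also
bound the worst-case cost of all causal controllers from below. Our main result
concerns a fixed horizon and a large state dimension $n$. It assumes
dimension-free bounds on the scaled data, noise whose quadratic forms concentrate,
and nondegenerate optimal multipliers. The minimax cost is then of order $n$.
Fixed multipliers exceed it by $O(1)$, and multipliers retuned at each stage
exceed it by $O(1/n)$. Examples show that both rates are sharp, that affine
feedback cannot improve the first, and that the earlier controller can lose
order $n$ under every tuning.
\end{abstract}

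\section{Introduction}

A control system often faces two kinds of uncertainty at once. Its disturbances
are random, and its dynamics are known only to lie near a nominal model.
Risk-aware criteria address the first kind by penalizing more than the average
cost. For example, the criterion of \cite{fujimoto} penalizes the conditional
covariance of the next state. Cone bounds address the second kind, and they lead
to analytical suboptimal controllers \cite{scherzinger}.

Patel and Chapman \cite{patel} combine these ideas and enlarge the model class to
\emph{quasi-cone-bounded} nonlinearities. Their main theorem constructs an affine
controller from a Riccati-like recursion and bounds its cost for every
nonlinearity with given quasi-cone parameters. The recursion is fast even with a
thousand states. The theorem does not say how far its guarantee is from the best
one. The best guarantee is the \emph{minimax cost} $\cW$, that is, the least
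worst-case cost over the class that a causal controller can achieve.

Robust control suggests a sharper design, in which the uncertainty bound is moved
into the cost with multipliers and a linear-quadratic game is solved \cite{basar}.
Such designs are minimax optimal when the bound is summed or averaged over time
\cite{moheimani,lee}. Reoptimizing a cost bound at the current state is standard
in robust predictive control \cite{kothare}. The construction closest to ours is
that of Mannini and Rawlings \cite{mannini}. They consider noise-free systems with
state-independent stagewise disturbance bounds, use one multiplier per stage, and
reoptimize the multipliers online. They report that this policy is optimal under
assumptions that include a matching condition. Lower bounds for a different,
constrained min-max problem appear in \cite{summers}.

However, a quasi-cone bound holds at every time and for every realization of the
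noise, whereas a deterministic multiplier enforces it only in mean square. The
optimality results above therefore do not identify $\cW$. To our knowledge, the
resulting loss has not been quantified for this stochastic model. We bound it by
the fluctuations of two norms along an explicit trajectory, and we show that
retuning removes its leading term in high dimension. The latter effect is
analogous to the fourth-order suboptimality of certainty-equivalent feedback
under small noise \cite{fleming,messerer}, which guided our analysis. Those
results do not apply here, since our problem is a game and the noise may be as
large as the state.

\textbf{Contribution.} We analyze an affine controller $\bu^\mu$ with multipliers
$\mu$ and a nonlinear controller $\bu^\Lambda$ that retunes them over a set
$\Lambda$. Both use only the quasi-cone parameters, the cost, and two moments of
the noise. We establish the following.
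\begin{enumerate}
\item[(a)] \emph{Two-sided bounds.} Under the assumptions of \cite{patel}, the
optimized upper bound is no larger than that of \cite{patel} for any tuning. If
the stage cost dominates a multiple of the cone, an explicit lower bound on $\cW$
accompanies it (Theorem \ref{thm:two}).
\item[(b)] \emph{Vanishing loss.} Fix the horizon, and impose the scaling,
concentration, and nondegeneracy conditions of Assumptions \ref{as:scale} and
\ref{as:nondeg}. For large $n$, the worst-case cost is at most $(1+C/n)\cW$ with
optimal fixed multipliers and at most $(1+C/n^2)\cW$ with retuning
(Theorem \ref{thm:main}).
\item[(c)] \emph{Sharpness.} Under the same assumptions, both rates are attained.
In one example, every affine controller has relative loss at least of order
$1/n$, and the controller of \cite{patel} has relative loss bounded away from
zero (Proposition \ref{prop:sharp}).
\end{enumerate}
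The recursion, the retuning, and the upper bound in (a) adapt the known techniques
cited above. The lower bound in (a) and the results in (b) and (c) are the new
part. All comparisons concern the worst case over the class. We do not compare
costs for an individual nonlinearity.

\textbf{Organization.} Section \ref{sec:model} states the problem, and Section
\ref{sec:rec} studies the recursion. Sections \ref{sec:two} and \ref{sec:high}
prove the two theorems. Section \ref{sec:ex} gives the examples, and Section
\ref{sec:conc} concludes. Standard facts are collected in the Appendix (Lemmas
\ref{lem:dp} and \ref{lem:whittle}).

\textbf{Notation.} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm,
and $\|Y\|_k\triangleq(\E\|Y\|^k)^{1/k}$ for a random $Y$. The symbol $\preceq$
denotes the semidefinite order, and $(x,u)$ is a stacked column vector.
Superscripts $x$ and $u$ select the corresponding blocks of a vector or matrix.
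$\nabla$ differentiates with respect to the state and $\partial$ with respect to
the multipliers, with $\partial_s\triangleq\partial/\partial\mu_s$. The indicator
of an event $\cE$ is $1_{\cE}$.

\section{Model and Problem}
\label{sec:model}

We adopt the model of \cite{patel}. Let $\TT\triangleq\{0,\dots,T-1\}$ and
$\xi_t\triangleq(x_t,u_t)\in\R^{n+m}$. The state evolves according to
\begin{equation}
x_{t+1}=f_t(\xi_t)+\tilde M_t\xi_t+v_t,\qquad t\in\TT,
\end{equation}
where $\tilde M_t=[\tilde A_t\;\tilde B_t]$ is a random matrix and $v_t$ is a
random vector with covariance $\Sigma_t$.

\begin{assum}[Initial state, disturbances]
\label{as:noise}
The random elements $x_0,\tilde M_0,v_0,\dots,\tilde M_{T-1},v_{T-1}$ are
independent and square-integrable, with known first and second moments. Each
$\tilde M_t$ and $v_t$ has mean zero.
\end{assum}

Fix $f_t^0\in\R^n$, $M_t=[A_t\;B_t]$, $\Delta_t\succeq0$, and $\delta_t\ge0$, and
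define
\[
y_t(\xi)\triangleq f_t^0+M_t\xi,\qquad
\rho_t(\xi)\triangleq(\xi^\top\Delta_t\xi+\delta_t)^{1/2}.
\]
The quasi-cone class $\mathcal C$ consists of all Borel $f=(f_t)_{t\in\TT}$ with
$\|f_t(\xi)-y_t(\xi)\|\le\rho_t(\xi)$ for every $t$ and $\xi$.\footnote{In
\cite{patel}, one also has $f_t(0)=f_t^0$. Our upper bounds cover that subclass.
So do our lower bounds if all $\delta_t$ vanish, or if $x_0,\dots,x_{T-1}$ are
almost surely nonzero under every controller and nonlinearity. The latter holds
when $x_0$ and the $v_t$ have no atoms, and in both examples of Section
\ref{sec:ex}.}

A controller $\bu$ chooses each $u_t$ as a Borel function of the history
$(x_0,u_0,\dots,x_t)$, which generates the $\sigma$-algebra $\mathcal F_t$. Its
risk-aware cost is
\[
\mathcal J(\bu,f)\triangleq\E\Big(x_T^\top Q_Tx_T+\sum_{t\in\TT}
\big[\xi_t^\top G_t^0\xi_t+\tr(Z_t\cov(x_{t+1}|\mathcal F_t))\big]\Big),
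\qquad G_t^0\triangleq\begin{bmatrix}Q_t&S_t\\S_t^\top&R_t\end{bmatrix},
\]
where $Q_T,G_t^0,Z_t\succeq0$ and $R_t\succ0$. The cost is $+\infty$ if the
controls are not square-integrable. Since
$x_{t+1}-\E(x_{t+1}|\mathcal F_t)=\tilde M_t\xi_t+v_t$, the bracketed term equals
$c_t(\xi_t)$, where, as in \cite[Sect.~5]{patel},
\[
c_t(\xi)\triangleq\xi^\top G_t\xi+\tr(Z_t\Sigma_t),\qquad
G_t\triangleq G_t^0+\E(\tilde M_t^\top Z_t\tilde M_t).
\]
The worst-case cost and the minimax cost are
\[
\Jw(\bu)\triangleq\sup_{f\in\mathcal C}\mathcal J(\bu,f),\qquad
\cW\triangleq\inf_{\bu}\Jw(\bu).
\]
The controllers in this infimum may be nonlinear, may have memory, and may be
designed from the full noise distributions. To describe $\cW$, let
$x_t^+(\xi,e)\triangleq y_t(\xi)+e+\tilde M_t\xi+v_t$ and
\begin{equation}
\Psi_tF(\xi)\triangleq c_t(\xi)+\sup_{\|e\|\le\rho_t(\xi)}\E F(x_t^+(\xi,e)),
\qquad V_t(x)\triangleq\min_u\Psi_tV_{t+1}(x,u),
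\end{equation}
with $V_T(x)\triangleq x^\top Q_Tx$. Then $\cW=\E V_0(x_0)$ by Lemma \ref{lem:dp}.
That lemma also provides a single $f^\star\in\mathcal C$ on which every controller
pays at least $\cW$. Thus no cost bound valid throughout $\mathcal C$ can be
smaller than $\cW$, even if the designer is told the nonlinearity. The functions
$V_t$ are generally not quadratic, so we next introduce quadratic bounds on them.

\section{A Riccati Recursion with Multipliers}
\label{sec:rec}

Let $\mu=(\mu_0,\dots,\mu_{T-1})\in(0,\infty)^T$. Starting from $P_T=Q_T$,
$q_T=0$, and $r_T=0$, define
\begin{equation}
\label{eq:rec}
\begin{aligned}
N_t&\triangleq I-\mu_tP_{t+1},\qquad
b_t\triangleq M_t^\top N_t^{-1}(P_{t+1}f_t^0+q_{t+1}),\\
L_t&\triangleq G_t+\E(\tilde M_t^\top P_{t+1}\tilde M_t)+\mu_t^{-1}\Delta_t
+M_t^\top N_t^{-1}P_{t+1}M_t,\\
K_t&\triangleq-(L_t^{uu})^{-1}L_t^{ux},\qquad
\ell_t\triangleq-(L_t^{uu})^{-1}b_t^u,\\
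P_t&\triangleq L_t^{xx}-K_t^\top L_t^{uu}K_t,\qquad
q_t\triangleq b_t^x+K_t^\top b_t^u,\\
r_t&\triangleq r_{t+1}+\tr((P_{t+1}+Z_t)\Sigma_t)+\mu_t^{-1}\delta_t
-\ell_t^\top L_t^{uu}\ell_t\\
&\qquad+f_t^{0\top}N_t^{-1}(P_{t+1}f_t^0+2q_{t+1})
+\mu_tq_{t+1}^\top N_t^{-1}q_{t+1}.
\end{aligned}
\end{equation}
Let $\cM$ be the set of $\mu$ for which every $N_t$ is positive definite. For
$\mu\in\cM$, put
\[
\phi_t(x;\mu)\triangleq x^\top P_tx+2q_t^\top x+r_t,\qquad
\cU(\mu)\triangleq\E\phi_0(x_0;\mu).
\]
Quantities with index $t$ depend only on $\mu_t,\dots,\mu_{T-1}$. Derivatives and
minimizers of $\phi_t(x;\cdot)$ always refer to these coordinates. We omit the
argument $\mu$ when it is clear.

Completing the square, first in $e$ and then in $u$, gives
\begin{equation}
\label{eq:game}
\phi_t(x)=\min_u\max_{e\in\R^n}\Big\{c_t(\xi)
+\frac{\rho_t(\xi)^2-\|e\|^2}{\mu_t}+\E\phi_{t+1}(x_t^+(\xi,e))\Big\},
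\qquad\xi=(x,u).
\end{equation}
Taking $e=0$ shows inductively that $\phi_t\ge0$. Hence $P_t\succeq0$ and
$L_t^{uu}\succeq G_t^{uu}\succ0$. The optimum in \eqref{eq:game} is attained at
$\xi=\Xi_t$ and $e=\mu_tp_t$, where
\begin{align*}
\Xi_t(x;\mu)&\triangleq(x,K_tx+\ell_t),&
p_t(x;\mu)&\triangleq N_t^{-1}(P_{t+1}y_t(\Xi_t)+q_{t+1}),\\
\sigma_t(x;\mu)&\triangleq\rho_t(\Xi_t),&
X_t(x;\mu)&\triangleq x_t^+(\Xi_t,\mu_tp_t).
\end{align*}
The game thus asks for a deviation of size $\mu_t\|p_t\|$, while the quasi-cone
permits size $\sigma_t$. The maximand in \eqref{eq:game} has quadratic part
$-e^\top N_te/\mu_t$. Therefore
\begin{equation}
\label{eq:upper}
c_t(\Xi_t)+\E\phi_{t+1}(X_t+h)\le\phi_t(x)-\mu_t^{-1}h^\top N_th
\qquad\text{whenever }\|\mu_tp_t+h\|\le\sigma_t .
\end{equation}

Consider the Markov chain $z_{s+1}=X_s(z_s;\mu)$. We write $\E^\mu_{t,x}$ for its
expectation when $z_t=x$, and $\E^\mu$ when $z_0=x_0$. Inside these expectations,
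$p_s$ and $\sigma_s$ are evaluated at $(z_s;\mu)$. The optimum in \eqref{eq:game}
is a stationary point that depends smoothly on $(x,\mu)$. Differentiation
therefore gives $\partial_t\phi_t=\|p_t\|^2-\sigma_t^2/\mu_t^2$ and
$\partial_s\phi_t=\E[(\partial_s\phi_{t+1})(X_t)]$ for $s>t$. Consequently,
\begin{equation}
\label{eq:grad}
\partial_s\phi_t(x;\mu)=\E^\mu_{t,x}\big(\|p_s\|^2-\sigma_s^2/\mu_s^2\big),
\qquad s\ge t .
\end{equation}

Our lower bounds propagate tangent planes along this chain, in the spirit of the
sufficiency argument for the convex stochastic maximum principle \cite{bismut}.
The next lemma gives the step that we will use three times.

\begin{lem}
\label{lem:tan}
Fix $t\in\TT$, $x\in\R^n$, and $\mu\in\cM$. Let $\Xi,p,\sigma,X$ be the values of
$\Xi_t,p_t,\sigma_t,X_t$ at $(x;\mu)$. Given $\xi'=(x',u')$ and $e\in\R^n$, put
$\eta\triangleq\xi'-\Xi$, $\omega\triangleq\rho_t(\xi')-\sigma$, and
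$x^+\triangleq x_t^+(\xi',e)$. Then $\omega^2\le\eta^\top\Delta_t\eta$ and
\[
c_t(\xi')+\E\big(\phi_{t+1}(X)+\nabla\phi_{t+1}(X)^\top(x^+-X)\big)
\ge\phi_t(x)+\nabla\phi_t(x)^\top(x'-x)+\mathcal R,
\]
where
$\mathcal R\triangleq\eta^\top G_t\eta+2p^\top e-\mu_t\|p\|^2
-\sigma(\sigma+2\omega)/\mu_t$.
\end{lem}

\begin{proof}
The value and the stationarity conditions of \eqref{eq:game} read
\begin{gather*}
c_t(\Xi)+\E\phi_{t+1}(X)=\phi_t(x)+\mu_t\|p\|^2-\sigma^2/\mu_t,\qquad
\E\nabla\phi_{t+1}(X)=2p,\\
2(G_t+\mu_t^{-1}\Delta_t)\Xi
+\E\big((M_t+\tilde M_t)^\top\nabla\phi_{t+1}(X)\big)=(\nabla\phi_t(x),0).
\end{gather*}
Substitute $x^+-X=(M_t+\tilde M_t)\eta+e-\mu_tp$ and
$c_t(\xi')=c_t(\Xi)+2\eta^\top G_t\Xi+\eta^\top G_t\eta$. This gives the claim as
an equality, with $\eta^\top\Delta_t\Xi$ in place of $\sigma\omega$. Now
$\rho_t(\xi)$ is the norm of $(\Delta_t^{1/2}\xi,\delta_t^{1/2})$. The
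Cauchy--Schwarz inequality gives $\eta^\top\Delta_t\Xi\le\sigma\omega$, and the
triangle inequality gives $\omega^2\le\eta^\top\Delta_t\eta$.
\end{proof}

Some results need the stage cost to dominate a multiple of the cone:
\begin{equation}
\label{eq:dom}
\Delta_t\preceq\gamma G_t\quad\text{for some $\gamma>0$ and all $t\in\TT$}.
\end{equation}
This holds whenever each $G_t$ is positive definite.

\begin{lem}
\label{lem:convex}
The set $\cM$ is open and convex, and $\phi_t$ is smooth and jointly convex on
$\R^n\times\cM$. Under \eqref{eq:dom},
\begin{equation}
\label{eq:hess}
\partial^2\phi_t(x;\mu)\succeq
\diag\Big(\frac{2\,\E^\mu_{t,x}\sigma_s^2}{\mu_s^2(\mu_s+\gamma)}\Big)_{s=t}^{T-1}.
\end{equation}
\end{lem}

\begin{proof}
\emph{Part 1 (convexity):} Openness and smoothness follow from \eqref{eq:rec}. Let
$\cM_t$ be the set of $\mu$ with $N_s\succ0$ for all $s\ge t$. Suppose that
$\cM_{t+1}$ and $\phi_{t+1}$ are convex, as they are for $t+1=T$. Then
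$\E\phi_{t+1}(x_t^+(\xi,e);\mu)$ is a supremum of affine functions
$a(\xi,\mu)+2b^\top e$. Subtracting $\|e\|^2/\mu_t$ and maximizing over $e$ turns
each of them into $a(\xi,\mu)+\mu_t\|b\|^2$. The result is therefore convex in
$(\xi,\mu)$. It is finite if $\mu_t\|P_{t+1}\|<1$ and infinite if
$\mu_t\|P_{t+1}\|>1$, so $\cM_t$ is the interior of a convex set. Adding the
jointly convex function $c_t(\xi)+\rho_t(\xi)^2/\mu_t$ and minimizing over $u$
shows that $\phi_t$ is convex.

\emph{Part 2 (Hessian):} Let $\mu'=\mu+d\in\cM$. We claim that, for all $x$ and
$x'$,
\[
\phi_t(x';\mu')\ge\phi_t(x;\mu)+\nabla\phi_t(x;\mu)^\top(x'-x)
+\sum_{s=t}^{T-1}\E^\mu_{t,x}\Big(d_s\Big(\|p_s\|^2-\frac{\sigma_s^2}{\mu_s^2}\Big)
+\frac{d_s^2\sigma_s^2}{\mu_s^2(\mu_s'+\gamma)}\Big).
\]
At $t=T$, this is convexity. For the induction step, take any $u'$ and
$e=\mu_t'p$ in \eqref{eq:game} for $(x';\mu')$. Apply the claim at $t+1$ to the
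pair $(X,x^+)$, and then apply Lemma \ref{lem:tan}. By \eqref{eq:dom}, the
contribution of stage $t$ is
\[
\mathcal R+\frac{(\sigma+\omega)^2}{\mu_t'}-\mu_t'\|p\|^2
\ge d_t\Big(\|p\|^2-\frac{\sigma^2}{\mu_t^2}\Big)+\frac{\omega^2}{\gamma}
+\frac{(\omega-d_t\sigma/\mu_t)^2}{\mu_t'}.
\]
Minimizing over $\omega\in\R$ proves the claim. To obtain \eqref{eq:hess}, set
$x'=x$, use \eqref{eq:grad}, and let $d\to0$ along rays.
\end{proof}

\section{Controllers and Two-Sided Bounds}
\label{sec:two}

For $\mu\in\cM$, the \emph{affine controller} $\bu^\mu$ applies
$u_t=K_t(\mu)x_t+\ell_t(\mu)$. For a nonempty compact set $\Lambda\subset\cM$, the
\emph{retuned controller} $\bu^\Lambda$ applies
\begin{equation}
\label{eq:retune}
u_t=K_t(\nu)x_t+\ell_t(\nu),\qquad
\nu\in\operatorname*{arg\,min}_{\mu\in\Lambda}\phi_t(x_t;\mu),
\end{equation}
with any Borel choice of minimizer. If $\Lambda$ is convex, \eqref{eq:retune} is a
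smooth convex program in $T-t$ scalar variables. Evaluating its objective takes
one pass of \eqref{eq:rec}.

For comparison, we restate the construction of \cite[Sect.~6]{patel} in
variational form. Choose $\alpha_t,\beta_t>0$, and let $\varphi$ be the trace or
the induced norm. Set $\hat\phi_T\triangleq V_T$. Given
$\hat\phi_{t+1}(x)=x^\top\hat Px+2\hat q^\top x+\hat r$, put
$\lambda_t\triangleq(1+\alpha_t^{-1})\varphi(\hat P)+\beta_t^{-1}$ and
\begin{equation}
\label{eq:pc}
\hat\phi_t(x)\triangleq\min_u\big\{c_t(\xi)+\lambda_t\rho_t(\xi)^2
+\E\hat\phi_{t+1}(x_t^+(\xi,0))+\alpha_ty_t(\xi)^\top\hat Py_t(\xi)
+\beta_t\|\hat q\|^2\big\}.
\end{equation}
The controller $\hat\bu$ of \cite{patel} applies the minimizer, and the main
theorem there bounds its cost by $\E\hat\phi_0(x_0)$.

\begin{thm}
\label{thm:two}
Let Assumption \ref{as:noise} hold.
\begin{enumerate}
\item[(a)] For every $\mu\in\cM$, we have $\Jw(\bu^\mu)\le\cU(\mu)$. For every
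nonempty compact $\Lambda\subset\cM$, we have
$\Jw(\bu^\Lambda)\le\E\min_{\mu\in\Lambda}\phi_0(x_0;\mu)
\le\min_{\mu\in\Lambda}\cU(\mu)$.
\item[(b)] For every choice of $\alpha_t$, $\beta_t$, and $\varphi$, the vector
$\mu=(\lambda_t^{-1})_{t\in\TT}$ lies in $\cM$ and satisfies
$\cU(\mu)\le\E\hat\phi_0(x_0)$.
\item[(c)] Under \eqref{eq:dom}, every $\mu\in\cM$ satisfies
\begin{equation}
\label{eq:gap}
\cU(\mu)-\Gamma(\mu)\le\cW\le\cU(\mu),\qquad
\Gamma(\mu)\triangleq\sum_{t\in\TT}\frac{\mu_t+\gamma}{\mu_t^2}\,
\E^\mu\big[(\mu_t\|p_t\|-\sigma_t)^2\big].
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Part (a):} Let $U_t^\Lambda\triangleq\min_{\mu\in\Lambda}\phi_t(\cdot;\mu)$,
and let $\nu$ attain this minimum at $x$. Since
$U_{t+1}^\Lambda\le\phi_{t+1}(\cdot;\nu)$, inequality \eqref{eq:upper} gives
\begin{equation}
\label{eq:super}
\Psi_tU^\Lambda_{t+1}(\Xi_t(x;\nu))\le U_t^\Lambda(x).
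\end{equation}
Apply Lemma \ref{lem:dp}(a). The affine case is $\Lambda=\{\mu\}$.

\emph{Part (b):} Suppose that $\phi_{t+1}\le\hat\phi_{t+1}$, as holds for
$t+1=T$. Then $P_{t+1}\preceq\hat P\prec\lambda_tI$, so $N_t\succ0$. Young's
inequality gives
\[
e^\top\hat Pe+2e^\top(\hat Py+\hat q)
\le\lambda_t\|e\|^2+\alpha_ty^\top\hat Py+\beta_t\|\hat q\|^2 .
\]
With $y=y_t(\xi)$, the left side is
$\E\hat\phi_{t+1}(x_t^+(\xi,e))-\E\hat\phi_{t+1}(x_t^+(\xi,0))$. Comparing
\eqref{eq:game} with \eqref{eq:pc} yields $\phi_t\le\hat\phi_t$.

\emph{Part (c):} Define $\Gamma_t(x)$ as in \eqref{eq:gap}, but summing over the
stages from $t$ onward and using $\E^\mu_{t,x}$. We claim that
\begin{equation}
\label{eq:plane}
V_t(x')\ge\phi_t(x)+\nabla\phi_t(x)^\top(x'-x)-\Gamma_t(x)
\qquad\text{for all }x,x'.
\end{equation}
At $t=T$, this is convexity. For the induction step, take any $\xi'=(x',u')$ and
use the notation of Lemma \ref{lem:tan}. Choose $e$ with $\|e\|=\rho_t(\xi')$ and
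$p^\top e=\|p\|\rho_t(\xi')$. With $k\triangleq\mu_t\|p\|-\sigma$, we obtain
\begin{equation}
\label{eq:R}
\mathcal R=\eta^\top G_t\eta+\frac{2k\omega-k^2}{\mu_t}
\ge\frac{\omega^2}{\gamma}+\frac{2k\omega-k^2}{\mu_t}
\ge-\frac{\mu_t+\gamma}{\mu_t^2}\,k^2 .
\end{equation}
Apply the claim at $t+1$ to $(X,x^+)$, and then Lemma \ref{lem:tan} and
\eqref{eq:R}. It follows that $\Psi_tV_{t+1}(\xi')$ is at least the right side of
\eqref{eq:plane}. Minimizing over $u'$ proves the claim. Finally, set $t=0$ and
$x'=x=x_0$, and take expectations.
\end{proof}

The gap $\Gamma$ has a simple meaning at a minimizer $\mu^*\in\cM$ of $\cU$. By
\eqref{eq:grad}, the nonnegative variables $a=\mu_t^*\|p_t\|$ and $b=\sigma_t$ then
have equal second moments. Hence $(\E a-\E b)^2\le|\var a-\var b|$, and
\[
\Gamma(\mu^*)\le4\sum_{t\in\TT}\frac{\mu_t^*+\gamma}{(\mu_t^*)^2}
\max\{\var(\mu_t^*\|p_t\|),\var(\sigma_t)\}.
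\]
Suppose, for instance, that $\tilde M_t=0$ and that $x_0$ and the $v_t$ are
Gaussian. The Gaussian Poincar\'e inequality gives
$\var\|p_t\|\le\|\cov(p_t)\|$ and $\var(\sigma_t)\le\|\Delta_t\|\,\|\cov(\Xi_t)\|$.
The gap thus involves norms of covariance matrices, whereas the cost involves
their traces. This suggests that the relative gap shrinks as the dimension grows.

\section{Near-Minimax Performance in High Dimension}
\label{sec:high}

The next two assumptions involve a constant $\kappa\ge1$ and apply to every
$t\in\TT$.

\begin{assum}[Scaling, concentration]
\label{as:scale}
(a) $G_t$ is invertible, and the norms of $M_t$, $G_t$, $G_t^{-1}$, $Z_t$,
$\Delta_t$, and $Q_T$ are at most $\kappa$. Also, $\|f_t^0\|^2$, $\delta_t$, and
$\|\E x_0\|^2$ are at most $\kappa n$.
(b) Let $\zeta$ be $x_0-\E x_0$, or $v_t$, or $\tilde M_t\xi$ for a deterministic
$\xi$ with $\|\xi\|\le\sqrt n$. For every vector $b$ and symmetric matrix $H$,
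\[
\|b^\top\zeta\|_4\le\kappa\|b\|,\qquad
\|\zeta^\top H\zeta-\E(\zeta^\top H\zeta)\|_4\le\kappa\sqrt n\,\|H\|.
\]
\end{assum}

\begin{assum}[Nondegenerate multipliers]
\label{as:nondeg}
$\cU$ has a minimizer $\mu^*\in\cM$ at which $\kappa^{-1}\le\mu_t^*\le\kappa$,
$N_t\succeq\kappa^{-1}I$, and $\E^{\mu^*}\sigma_t^2\ge n/\kappa$.
\end{assum}

In this section, $C$ denotes positive constants that depend only on $\kappa$ and
$T$ and may change from line to line. The same applies to $O(\cdot)$.

By Lemma \ref{lem:whittle}, Assumption \ref{as:scale}(b) holds if $x_0-\E x_0$,
$v_t$, and $\sqrt n\,\tilde M_t$ have independent zero-mean entries with bounded
eighth moments. Indeed, $\tilde M_t\xi$ then has such entries too. The condition is
preserved under multiplication by $n\times n$ matrices of bounded norm. It
excludes a single scalar noise of fixed variance that multiplies the whole state.

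Assumption \ref{as:nondeg} can be checked after minimizing the convex function
$\cU$. It also holds for narrow quasi-cones, with a threshold independent of $n$.
To state this, call the recursion and its chain \emph{nominal} when $N_t=I$ and all
other terms containing $\mu_t$ are deleted. The nominal chain is the optimal
trajectory for $f_t=y_t$.

\begin{prop}
\label{prop:small}
Let Assumptions \ref{as:noise} and \ref{as:scale} hold. Suppose that
$\E\|p_t\|^2\ge n/\kappa$ and $\E\sigma_t^2\ge n/\kappa$ along the nominal chain.
There is $\epsilon_0\in(0,1]$, depending only on $\kappa$ and $T$, with the
following property. For $0<\epsilon\le\epsilon_0$, the problem with parameters
$(\epsilon^2\Delta_t,\epsilon^2\delta_t)$ satisfies Assumptions \ref{as:scale} and
\ref{as:nondeg} with a constant depending only on $\kappa$, $T$, and $\epsilon$.
\end{prop}

\begin{proof}
Write the two nominal expectations as $na_t$ and $na_tw_t^2$, with $w_t>0$. Both
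$a_t$ and $w_t$ lie in $[1/C,C]$. Consider the box
$\epsilon w_t/2\le\mu_t\le2\epsilon w_t$. For small $\epsilon$, backward induction
in \eqref{eq:rec} shows that $N_t$, $P_t$, $K_t$, $q_t/\sqrt n$, and
$\ell_t/\sqrt n$ differ from their nominal values by $O(\epsilon)$ on this box. The
two chains therefore differ by $O(\epsilon\sqrt n)$ in $\|\cdot\|_2$, and
\eqref{eq:grad} gives
\[
n^{-1}\partial_t\cU(\mu)=a_t(1-\epsilon^2w_t^2/\mu_t^2)+O(\epsilon).
\]
For small $\epsilon$, this is negative on the lower face in coordinate $t$ and
positive on the upper face. A minimizer over the box is thus interior, and it is
global by Lemma \ref{lem:convex}. At this point, $N_t=I+O(\epsilon)$ and
$\E^\mu\sigma_t^2=\epsilon^2n(a_tw_t^2+O(\epsilon))$.
\end{proof}

Three lemmas prepare the main theorem. They use Assumptions
\ref{as:noise}--\ref{as:nondeg} and take $n$ sufficiently large in terms of
$\kappa$ and $T$. Call a quadratic $F(x)=x^\top Hx+2b^\top x+k$ \emph{moderate} if
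$\|H\|\le C$, $\|b\|\le C\sqrt n$, and $|k|\le Cn$.

\begin{lem}
\label{lem:conc}
Let $F$ be moderate, and let $X=a+\tilde M_t\xi+v_t$ for deterministic $a$ and
$\xi$ of norm $O(\sqrt n)$.
\begin{enumerate}
\item[(a)] We have $|\E F(X)|\le Cn$ and $\|F(X)-\E F(X)\|_4\le C\sqrt n$. In
particular, $\|X\|_4\le C\sqrt n$. The same bounds hold with $x_0$ in place of $X$.
\item[(b)] Let $Y=a_1+\tilde M_ta_2$ with $\|a_1\|,\|a_2\|\le1$. Then
$\|Y\|_4\le C$, and $Y^\top\nabla F(X)$ has mean $O(\sqrt n)$ and variance $O(1)$.
\end{enumerate}
\end{lem}

\begin{proof}
Each $\zeta$ in Assumption \ref{as:scale}(b) satisfies
$\E\|\zeta\|^2\le\kappa^2n$. Taking $H=I$ then gives $\|\zeta\|_8\le C\sqrt n$,
which also bounds $\|Y\|_4$. For (a), expand $F(X)$ and apply the assumption to
each term. For the mixed term $v_t^\top H\tilde M_t\xi$, first condition on
$\tilde M_t$. For (b), apply (a) to both terms on the right of
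$2\sqrt n\,Y^\top\nabla F(X)=F(X+\sqrt nY)-F(X-\sqrt nY)$.
\end{proof}

There is a closed cube $\cB\subset\cM$ centered at $\mu^*$, with side depending
only on $\kappa$ and $T$, on which $\mu_t\ge1/(2\kappa)$,
$N_t\succeq I/(2\kappa)$, and
\begin{equation}
\label{eq:smooth}
P_t,\ K_t,\ N_t^{-1},\ q_t/\sqrt n,\ \ell_t/\sqrt n,\ r_t/n
\quad\text{and their $\mu$-derivatives up to order three are }O(1).
\end{equation}
This follows by backward induction, shrinking the cube at each stage. The
recursion uses sums, products, and the inverses of $\mu_t$, $N_t$, and
$L_t^{uu}\succeq I/\kappa$. Its only other operations are the linear maps
$P\mapsto\E(\tilde M_t^\top P\tilde M_t)$ and $P\mapsto\tr(P\Sigma_t)/n$, whose
norms are at most $\kappa^2$. In particular, $\phi_t$ and its $\mu$-derivatives up
to order three are moderate on $\cB$.

Let $U_t(x)\triangleq\min_{\mu\in\cB}\phi_t(x;\mu)$, and let $\nu_t(x)$ be a Borel
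minimizer. By Lemma \ref{lem:convex}, $U_t$ is convex. A smooth function touches it
from above at every point, so it is differentiable, and hence continuously
differentiable, with
\begin{equation}
\label{eq:dU}
\nabla U_t(x)=\nabla\phi_t(x;\nu_t(x)).
\end{equation}

We measure how typical a state is through finitely many quadratics. Let
$\mathcal Q_t$ consist of the functions
\[
x\mapsto\E^{\mu^*}_{t,x}\Theta-\E^{\mu^*}\Theta,\qquad
\Theta\in\{\|z_s\|^2,\ \|p_s\|^2,\ \sigma_s^2\},\quad t\le s<T.
\]
These are moderate. Define $\tau_t(x)\triangleq\max_{F\in\mathcal Q_t}|F(x)|/n$ for
$t\in\TT$, and $\tau_T\triangleq0$.

\begin{lem}
\label{lem:typ}
The side of $\cB$ and numbers $\theta_0,\dots,\theta_T>0$ can be chosen, depending
only on $\kappa$ and $T$, so that $\Prob(\tau_0(x_0)>\theta_0)\le Cn^{-2}$ and the
following hold whenever $t\in\TT$ and $\tau_t(x)<3\theta_t$.
\begin{enumerate}
\item[(a)] $\|x\|\le C\sqrt n$, and $\partial^2\phi_t(x;\cdot)\succeq(n/C)I$ on
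$\cB$.
\item[(b)] $\nu_t(x)$ is interior to $\cB$ and is the unique minimizer of
$\phi_t(x;\cdot)$ over $\cM$. It is smooth in $x$, with derivative $O(n^{-1/2})$.
\item[(c)] $X=X_t(x;\nu_t(x))$ satisfies
$\Prob(\tau_{t+1}(X)>\theta_{t+1})\le Cn^{-2}$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose that $\tau_t(x)\le1/(2\kappa)$. Then $\|x\|\le C\sqrt n$ and
$\E^{\mu^*}_{t,x}\sigma_s^2\ge n/(2\kappa)$. Condition \eqref{eq:dom} holds with
$\gamma=\kappa^2$, so \eqref{eq:hess} gives the Hessian bound at $\mu^*$. The third
derivatives are $O(n)$, so the bound extends to $\cB$ after the cube is shrunk.
This proves (a), and $\cB$ is fixed from now on.

Since $\partial\cU(\mu^*)=0$, identity \eqref{eq:grad} gives
$\|\partial\phi_t(x;\mu^*)\|\le Cn\tau_t(x)$. Strong convexity yields
$\|\nu_t(x)-\mu^*\|\le C\tau_t(x)$. Hence $\nu_t(x)$ is interior when
$\tau_t(x)<\bar\theta$, for a suitable constant $\bar\theta\le1/(2\kappa)$. A strict
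local minimizer of a convex function is its unique minimizer. The mixed derivative
$\nabla\partial\phi_t$ is $O(\sqrt n)$, so the implicit function theorem completes
(b).

If $F\in\mathcal Q_{t+1}$, then $\E F(X_t(\cdot;\mu^*))\in\mathcal Q_t$ by the
Markov property. Replacing $\mu^*$ by $\nu_t(x)$ changes this expectation by
$O(n\|\nu_t(x)-\mu^*\|)$. Thus $|\E F(X)|\le C_1n\tau_t(x)$ for a constant
$C_1\ge1$. Set $\theta_T\triangleq\bar\theta/3$ and
$\theta_t\triangleq\theta_{t+1}/(6C_1)$. Then $\tau_t(x)<3\theta_t$ implies
$|\E F(X)|\le n\theta_{t+1}/2$. Lemma \ref{lem:conc}(a) and Markov's inequality for
fourth moments give (c). The bound for $x_0$ follows in the same way, because
$\E F(x_0)=0$ for $F\in\mathcal Q_0$.
\end{proof}

The next lemma is the key estimate. Retuning at the next stage saves a bounded
amount on average, and this amount is almost insensitive to the present actions of
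the controller and the nonlinearity.

\begin{lem}
\label{lem:key}
Let $t\in\TT$ and $\tau_t(x)<3\theta_t$. Put $\mu\triangleq\nu_t(x)$,
$X\triangleq X_t(x;\mu)$, and $D\triangleq\phi_{t+1}(\cdot;\mu)-U_{t+1}\ge0$. For all
deterministic $a_1$, $a_2$, and $h$,
\begin{align}
\E D(X)&\le C,\label{eq:k1}\\
\big|\E\big(\nabla D(X)^\top(a_1+\tilde M_ta_2)\big)\big|
&\le Cn^{-1/2}(\|a_1\|+\|a_2\|),\label{eq:k2}\\
\E D(X+h)&\ge\E D(X)-Cn^{-1/2}(\|h\|+\|h\|^2).\label{eq:k3}
\end{align}
\end{lem}

\begin{proof}
If $t=T-1$, then $D=0$. Otherwise, work in the coordinates $t+1,\dots,T-1$ and put
\[
\nu\triangleq\nu_{t+1}(X),\qquad d\triangleq\nu-\mu,\qquad
H_1\triangleq\partial\phi_{t+1}(X;\mu),\qquad
H_2\triangleq\partial^2\phi_{t+1}(X;\mu).
\]
Let $\cE\triangleq\{\tau_{t+1}(X)\le\theta_{t+1}\}$, so that
$\Prob(\cE^c)\le Cn^{-2}$.

\emph{Part 1 (size of the update):} Since $\mu$ is stationary for
$\phi_t(x;\cdot)$, identity \eqref{eq:grad} gives $\E H_1=0$. By Lemma
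\ref{lem:conc}(a), both $\|H_1\|_4$ and $\|H_2-\E H_2\|_4$ are $O(\sqrt n)$. On
$\cE$, strong convexity gives $\|d\|\le C\|H_1\|/n$. On $\cE^c$, we have
$\|d\|\le C$. Therefore
\begin{equation}
\label{eq:d1}
\|d\|_4\le Cn^{-1/2}.
\end{equation}
Convexity in $\mu$ gives $D(X)\le-H_1^\top d$, which proves \eqref{eq:k1}.

\emph{Part 2 (mean of the update):} On $\cE$, the point $\nu$ is stationary, so
$0=H_1+H_2d+O(n\|d\|^2)$. Taking expectations over $\cE$ yields
\[
(\E H_2)\,\E(1_{\cE}d)=\E(1_{\cE^c}H_1)-\E\big(1_{\cE}(H_2-\E H_2)d\big)
+O(n\E\|d\|^2)=O(1).
\]
The matrix $H_2$ is always positive semidefinite, and $H_2\succeq(n/C)I$ on $\cE$.
Hence $\E H_2\succeq(n/C)I$. Since $\E(1_{\cE^c}d)=O(n^{-2})$, we obtain
\begin{equation}
\label{eq:d2}
\|\E d\|\le C/n .
\end{equation}

\emph{Part 3 (sensitivity):} By \eqref{eq:dU}, \eqref{eq:smooth}, and Taylor's
theorem on $\cB$,
\[
\nabla D(X)=-\sum_{s>t}d_s\nabla\partial_s\phi_{t+1}(X;\mu)
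+O\big(\|d\|^2(\sqrt n+\|X\|)\big).
\]
Take the inner product with $Y=a_1+\tilde M_ta_2$, where by scaling we may assume
$\|a_1\|+\|a_2\|=1$. By H\"older's inequality, the remainder contributes at most
$C\|d\|_4^2(\sqrt n+\|X\|_4)\|Y\|_4\le Cn^{-1/2}$ in expectation. By Lemma
\ref{lem:conc}(b), the variable
$Y_s\triangleq Y^\top\nabla\partial_s\phi_{t+1}(X;\mu)$ has mean $O(\sqrt n)$ and
variance $O(1)$. Thus \eqref{eq:d1} and \eqref{eq:d2} give
\[
\E(d_sY_s)=\E d_s\,\E Y_s+\cov(d_s,Y_s)=O(n^{-1/2}),
\]
which proves \eqref{eq:k2}. Finally,
\begin{align*}
D(X+h)&\ge\phi_{t+1}(X+h;\mu)-\phi_{t+1}(X+h;\nu)\\
&=D(X)+\nabla D(X)^\top h+h^\top(P_{t+1}(\mu)-P_{t+1}(\nu))h.
\end{align*}
Since $\|P_{t+1}(\mu)-P_{t+1}(\nu)\|\le C\|d\|$, the bounds \eqref{eq:k2} and
\eqref{eq:d1} give \eqref{eq:k3}.
\end{proof}

\begin{thm}
\label{thm:main}
Let Assumptions \ref{as:noise}--\ref{as:nondeg} hold. There are constants $C$ and
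$n_0$, and a cube $\cB\subset\cM$ centered at $\mu^*$, with the following
properties. The constants and the side of $\cB$ depend only on $\kappa$ and $T$.
For $n\ge n_0$, we have $n/C\le\cW\le Cn$ and
\begin{equation}
\label{eq:m1}
\cW\le\Jw(\bu^{\mu^*})\le\cU(\mu^*)\le\cW+C .
\end{equation}
Moreover, every compact $\Lambda$ with $\cB\subset\Lambda\subset\cM$ satisfies
\begin{equation}
\label{eq:m2}
\cW\le\Jw(\bu^\Lambda)\le\cW+C/n .
\end{equation}
\end{thm}

\begin{proof}
We construct a correction $g_t$ such that $\E(U_0-g_0)(x_0)$ is within $O(1/n)$ of
both $\Jw(\bu^\Lambda)$ and $\cW$.

\emph{Part 1 (correction):} Let $g_T\triangleq0$ and
$\chi_t\triangleq\min\{1,\max\{0,2-\tau_t/\theta_t\}\}$. In the notation of Lemma
\ref{lem:key}, define
\[
g_t(x)\triangleq\chi_t(x)\,\E\big(D(X)+g_{t+1}(X)\big)
\quad\text{if }\tau_t(x)<3\theta_t,
\]
and $g_t(x)\triangleq0$ otherwise. By \eqref{eq:k1}, $0\le g_t\le C$. We show by
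backward induction that $g_t$ is Lipschitz on $\R^n$ with constant $Cn^{-1/2}$.

On the open set $\{\tau_t<3\theta_t\}$, let a dot denote the derivative along a
unit direction of $x$. By Lemma \ref{lem:typ}(b) and \eqref{eq:smooth}, we have
$\dot X=a_1+\tilde M_ta_2$ with deterministic $a_1,a_2=O(1)$. Dominated convergence
shows that the derivative of $\E D(X)$ is
\[
\E\big(\nabla D(X)^\top\dot X\big)
+\sum_{s>t}\dot\mu_s\,\E\,\partial_s\phi_{t+1}(X;\mu).
\]
The sum vanishes by stationarity, and the first term is $O(n^{-1/2})$ by
\eqref{eq:k2}. The function $\E g_{t+1}(X)$ is locally Lipschitz with constant
$Cn^{-1/2}$ by the induction hypothesis. So is $\chi_t$, because the members of
$\mathcal Q_t$ are moderate and $\|x\|\le C\sqrt n$. Since $g_t$ vanishes on the
open set $\{\tau_t>2\theta_t\}$, the local bound holds everywhere. It therefore
holds globally.

\emph{Part 2 (upper bound):} Let $F_t\triangleq U_t^\Lambda-g_t$, and let $\Xi$ be
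the state-control pair that $\bu^\Lambda$ selects at $x$. We claim that
\begin{equation}
\label{eq:claimup}
\Psi_tF_{t+1}(\Xi)\le F_t(x)+C/n\qquad\text{for every }x.
\end{equation}
If $\tau_t(x)\ge3\theta_t$, this follows from \eqref{eq:super}, since $g_t(x)=0$ and
$g_{t+1}\ge0$. Otherwise, Lemma \ref{lem:typ}(b) shows that $\bu^\Lambda$ uses
$\mu=\nu_t(x)$ and that $U_t^\Lambda(x)=U_t(x)$. Also,
$F_{t+1}\le\phi_{t+1}(\cdot;\mu)-D-g_{t+1}$ everywhere, because
$\cB\subset\Lambda$. Write an admissible deviation as $e=\mu_tp_t+h$. By
\eqref{eq:upper}, \eqref{eq:k3}, and Part 1,
\begin{align*}
c_t(\Xi)+\E F_{t+1}(X+h)\le{}&U_t(x)-\E\big(D(X)+g_{t+1}(X)\big)\\
&-\|h\|^2/C+Cn^{-1/2}(\|h\|+\|h\|^2).
\end{align*}
The subtracted expectation is at least $g_t(x)$. For large $n$, the second line is
at most $C/n$ for every $h$. This proves \eqref{eq:claimup}. Applying Lemma
\ref{lem:dp}(a) to $F_t+C(T-t)/n$ gives
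\begin{equation}
\label{eq:up}
\Jw(\bu^\Lambda)\le\E(U_0-g_0)(x_0)+C/n .
\end{equation}

\emph{Part 3 (lower bound):} We claim that, whenever $\tau_t(x)\le\theta_t$,
\begin{equation}
\label{eq:claimlow}
V_t(x')\ge U_t(x)+\nabla U_t(x)^\top(x'-x)-g_t(x)-C/n\qquad\text{for every }x'.
\end{equation}
At $t=T$, this is convexity. For the induction step, take any $\xi'=(x',u')$. Use
the notation of Lemmas \ref{lem:tan} and \ref{lem:key}, with $\mu=\nu_t(x)$.
Stationarity in $\mu_t$ gives $\mu_t\|p\|=\sigma$, so $\mu_tp=\sigma w$ for a unit
vector $w$. Choose the admissible deviation $e\triangleq\rho_t(\xi')w$. The equality
in \eqref{eq:R}, with $k=0$, gives
$\mathcal R=\eta^\top G_t\eta\ge\|\eta\|^2/\kappa$. Furthermore,
\[
Y\triangleq x^+-X=(M_t\eta+\omega w)+\tilde M_t\eta,\qquad
\|M_t\eta+\omega w\|\le C\|\eta\| .
\]
Use the induction hypothesis on $\cE=\{\tau_{t+1}(X)\le\theta_{t+1}\}$, and use
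$V_{t+1}\ge0$ on $\cE^c$. This gives
\[
V_{t+1}(x^+)\ge1_{\cE}\big(U_{t+1}(X)+\nabla U_{t+1}(X)^\top Y\big)
-g_{t+1}(X)-C/n .
\]
To remove the indicator, note that $0\le U_{t+1}\le\phi_{t+1}(\cdot;\mu)$. Lemma
\ref{lem:conc} and H\"older's inequality then give
\begin{align}
\E(1_{\cE^c}U_{t+1}(X))&\le Cn\,\Prob(\cE^c)+C\sqrt n\,\Prob(\cE^c)^{3/4}\le C/n,
\label{eq:tail}\\
\E\big(1_{\cE^c}|\nabla U_{t+1}(X)^\top Y|\big)
&\le C\sqrt n\,\|\eta\|\,\Prob(\cE^c)^{1/2}\le Cn^{-1/2}\|\eta\|.\nonumber
\end{align}
Now substitute $U_{t+1}=\phi_{t+1}(\cdot;\mu)-D$. Apply Lemma \ref{lem:tan} to the
terms in $\phi_{t+1}$, and apply \eqref{eq:k2} to the term in $\nabla D$. Using
\eqref{eq:dU} and $\chi_t(x)=1$, we obtain
\[
\Psi_tV_{t+1}(\xi')\ge U_t(x)+\nabla U_t(x)^\top(x'-x)-g_t(x)
+\frac{\|\eta\|^2}{\kappa}-\frac{C\|\eta\|}{\sqrt n}-\frac Cn .
\]
The last three terms sum to at least $-C/n$. Minimizing over $u'$ proves
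\eqref{eq:claimlow}. Set $t=0$ and $x'=x=x_0$ on the event
$\{\tau_0(x_0)\le\theta_0\}$, and treat its complement as in \eqref{eq:tail}. Then
\begin{equation}
\label{eq:low}
\cW=\E V_0(x_0)\ge\E(U_0-g_0)(x_0)-C/n .
\end{equation}
Together, \eqref{eq:up} and \eqref{eq:low} prove \eqref{eq:m2}.

\emph{Part 4 (affine controller):} We have $\E\,\partial\phi_0(x_0;\mu^*)=0$. Hence
Part 1 of the proof of Lemma \ref{lem:key} applies with $(\phi_0,x_0,\mu^*)$ in
place of $(\phi_{t+1},X,\mu)$. It gives $\cU(\mu^*)-\E U_0(x_0)\le C$. Combining
this with \eqref{eq:low}, $g_0\le C$, and Theorem \ref{thm:two}(a) proves
\eqref{eq:m1}. Finally, $\cU(\mu^*)\le Cn$ because $\phi_0$ is moderate. Taking
$e=0$ at $\xi=\Xi_0$ in \eqref{eq:game} gives
$\cU(\mu^*)\ge\E^{\mu^*}\sigma_0^2/\mu_0^*\ge n/\kappa^2$. The bounds on $\cW$
follow.
\end{proof}

The correction $g_t$ can depend on higher moments of the noise, but it appears only
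in the proof. The controller can ignore it because an omitted term with slope
$O(n^{-1/2})$ costs only $O(1/n)$ at a strongly convex optimum. Under the
assumptions of Theorem \ref{thm:main}, full knowledge of the noise distributions is
therefore worth at most $O(1/n)$ in worst-case cost.

\section{Examples}
\label{sec:ex}

Two examples show that the rates in Theorem \ref{thm:main} cannot be improved. In
both, $m=n$, $A_t=I$, $G_t^0=I$, and $Z_t$, $\tilde M_t$, $f_t^0$, and $\Delta_t$
vanish. The vector $\mathsf e_1$ is the first coordinate vector.

\emph{Example A.} Let $T=1$ and let $n$ be even. Take $B_0=I$,
$Q_1=\diag(I_{n/2},2I_{n/2})$, $x_0\sim\mathcal N(0,I)$, $v_0=0$, and
$\delta_0=\frac n2(\frac1{49}+\frac1{25})$.

\emph{Example B.} Let $T=2$. Take $B_0=I$, $B_1=0$, $Q_2=I$,
$x_0=\frac72\sqrt n\,\mathsf e_1$, $v_0\sim\mathcal N(0,I)$, $v_1=0$,
$\delta_0=n/4$, and $\delta_1=2n$.

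\begin{prop}
\label{prop:sharp}
Both examples satisfy Assumptions \ref{as:noise}--\ref{as:nondeg} with $\kappa$
independent of $n$. There is $c>0$ such that the following hold for all large $n$.
\begin{enumerate}
\item[(a)] In Example A, $\Jw(\hat\bu)\ge\cW+cn$ for every choice of $\alpha_0$,
$\beta_0$, and $\varphi$.
\item[(b)] In Example A, $\Jw(\bu)\ge\cW+c$ for every affine controller $\bu$.
\item[(c)] In Example B, $\Jw(\bu^\Lambda)\ge\cW+c/n$ for every compact
$\Lambda\subset\cM$ containing $\mu^*$.
\end{enumerate}
\end{prop}

\begin{proof}
Assumptions \ref{as:noise} and \ref{as:scale} hold by construction and Lemma
\ref{lem:whittle}.

\emph{Example A:} Split $x$ into halves $x^{(1)}$ and $x^{(2)}$. Here
$\cM=(0,\frac12)$, $\ell_0=0$, and $K_0=-\diag(k_1I,k_2I)$, where
$k_1(\mu)=1/(2-\mu)$ and $k_2(\mu)=1/(\frac32-\mu)$. Moreover,
\[
\phi_0(x;\mu)=\|x\|^2+k_1(\mu)\|x^{(1)}\|^2+k_2(\mu)\|x^{(2)}\|^2+\delta_0/\mu .
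\]
The stationarity condition is $\sum_i\mu^2k_i(\mu)^2\|x^{(i)}\|^2=\delta_0$. Its
expectation holds at $\mu^*=\frac14$, where $(k_1,k_2)=(\frac47,\frac45)$ and
$N_0\succeq I/2$. This verifies Assumption \ref{as:nondeg}.

With probability tending to one, $(\|x_0^{(1)}\|^2,\|x_0^{(2)}\|^2)/n$ lies in a
small fixed neighborhood of $(\frac12,\frac12)$. There, the stationary point
$\nu(x_0)$ is a smooth function of this pair with nonzero gradient. By the central
limit theorem, $\nu(x_0)\to\frac14$ in probability and
$\sqrt n\,(k_1(\nu(x_0))-\frac47)$ has a nondegenerate normal limit. At
$\mu=\nu(x)$, we have $\Gamma_0(x)=0$. Thus \eqref{eq:plane} and \eqref{eq:upper}
identify the minimax control as $\pi_0^\star(x)=K_0(\nu(x))x$. By Lemma
\ref{lem:dp}(b), every controller satisfies
\begin{equation}
\label{eq:dist}
\Jw(\bu)-\cW\ge\E\|u_0-\pi_0^\star(x_0)\|^2 .
\end{equation}

By \eqref{eq:pc}, $\hat\bu$ applies $-\hat k_ix^{(i)}$ on block $i$, where
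$\hat k_i=i(1+\alpha_0)/(1+i(1+\alpha_0))$. If $\alpha_0\le\frac12$, then
$\hat k_2\le\frac34<\frac45$. Otherwise, $\hat k_1\ge\frac35>\frac47$. In either
case, \eqref{eq:dist} gives (a).

The unique minimizer $\pi_0^\star$ commutes with orthogonal transformations of each
block. So does its mean-square projection onto the affine maps. That projection
therefore acts as a scalar on each block. For an affine controller, the right side
of \eqref{eq:dist} is then at least
\[
\inf_{a\in\R}\E\big(\|x_0^{(1)}\|^2(k_1(\nu(x_0))-a)^2\big),
\]
with the expectation restricted to the neighborhood above. On that neighborhood,
$\|x_0^{(1)}\|^2\ge n/4$. By the normal limit, there is $c'>0$ such that
$\sqrt n\,|k_1(\nu(x_0))-a|\ge c'$ with probability at least $\frac12$, uniformly in
$a$ for large $n$. This proves (b).

\emph{Example B:} At $\mu^*=(\frac16,\frac12)$, the recursion gives $P_1=3I$,
$N_0=N_1=I/2$, and
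\[
u_0=-3\sqrt n\,\mathsf e_1,\qquad
\mu_0^*p_0=\tfrac12\sqrt n\,\mathsf e_1,\qquad
\mu_1^*p_1=z_1=\sqrt n\,\mathsf e_1+v_0 .
\]
Thus $\E\|\mu_t^*p_t\|^2=\delta_t$ for both $t$. By \eqref{eq:grad} and
\eqref{eq:hess}, $\mu^*$ is the unique minimizer of $\cU=\phi_0(x_0;\cdot)$. Hence
Assumption \ref{as:nondeg} holds, and $\bu^\Lambda$ applies this $u_0$.

We have $V_1(x)=\|x\|^2+(\|x\|+\sqrt{2n})^2$. The function $y\mapsto\E V_1(y+v_0)$
is radial and convex, so a worst deviation points along $x_0+u_0$. For $k$ near $3$,
it follows that
\[
\psi(k)\triangleq\Psi_0V_1(x_0,-k\sqrt n\,\mathsf e_1)
=\text{const}+n\big(k^2+2(4-k)^2+2\sqrt2\,F(4-k)\big),
\]
where $F(s)\triangleq\E\|s\mathsf e_1+v_0/\sqrt n\|$. Let $Y_1$ be the first
coordinate of $\mathsf e_1+v_0/\sqrt n$, and let $Y_2$ be the squared norm of this
vector. Their means are $1$ and $2$, with $\cov(Y_1,Y_2)=2/n$ and $\var Y_2=6/n$.
Their third absolute central moments are $O(n^{-3/2})$, and
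$|Y_1Y_2^{-1/2}|\le1$. A second-order Taylor expansion therefore gives
\[
F'(1)=\E(Y_1Y_2^{-1/2})
=2^{-1/2}+\frac{-2^{-3/2}+\frac94\,2^{-5/2}}{n}+O(n^{-3/2})
=2^{-1/2}+\frac{2^{-9/2}}{n}+O(n^{-3/2}).
\]
Consequently, $\psi'(3)\to-\frac18$. Also,
$F''(s)\le\E\|s\mathsf e_1+v_0/\sqrt n\|^{-1}=O(1)$, so $\psi''=O(n)$. Increasing $k$
from $3$ by a small multiple of $1/n$ thus lowers $\psi$ by at least $c/n$. By
Lemma \ref{lem:dp}(b), $\Jw(\bu^\Lambda)\ge\psi(3)$ and $\cW\le\psi(k)$ for every
$k$. This proves (c).
\end{proof}

Part (b) covers every affine feedback law, however it is designed. Together with
Theorem \ref{thm:main}, it shows that retuning strictly outperforms all such laws in
Example A once $n$ is large.

\section{Conclusion}
\label{sec:conc}

A Riccati recursion with stagewise multipliers gives upper and lower bounds for
risk-aware control over a quasi-cone class. For a fixed horizon and under
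Assumptions \ref{as:noise}--\ref{as:nondeg}, retuning the multipliers achieves the
minimax cost up to a relative error $O(n^{-2})$, and this rate is sharp for that
controller. Three cases remain open. Our constants may grow quickly with $T$, so
Theorem \ref{thm:main} gives no horizon-uniform rate. It also does not cover optimal
multipliers on the boundary of $\cM$, or multiplicative noise with a strong common
component. Theorem \ref{thm:two} still applies in these cases, but its gap need not
be small.

\section*{Appendix}

We record two standard facts. The first is the verification argument of minimax
dynamic programming, with a proof for the present model.

\begin{lem}
\label{lem:dp}
Let Assumption \ref{as:noise} hold.
\begin{enumerate}
\item[(a)] Let $u_t=\pi_t(x_t)$, where each $\pi_t$ is Borel with linear growth. Let
$F_0,\dots,F_T$ be continuous with quadratic growth. If $F_T\ge V_T$ and
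$\Psi_tF_{t+1}(x,\pi_t(x))\le F_t(x)$ for all $t$ and $x$, then
$\Jw(\bu)\le\E F_0(x_0)$.
\item[(b)] Each $V_t$ is nonnegative and convex, and the minimum defining it is
attained at a unique point $\pi_t^\star(x)$. We have $\cW=\E V_0(x_0)$. There is
$f^\star\in\mathcal C$ such that every controller satisfies
\[
\mathcal J(\bu,f^\star)\ge\E\Psi_0V_1(x_0,u_0)
\ge\cW+\E\|R_0^{1/2}(u_0-\pi_0^\star(x_0))\|^2 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
For any $f\in\mathcal C$, the states in (a) are square-integrable, and
$c_t(\xi_t)+\E(F_{t+1}(x_{t+1})|\mathcal F_t)\le F_t(x_t)$. Summing expectations
proves (a).

For (b), suppose that $V_{t+1}$ is nonnegative and convex with quadratic growth. The
admissible deviations at $\xi$ are the vectors
$H(\Delta_t^{1/2}\xi,\delta_t^{1/2})$, where $H$ ranges over the matrices with
$\|H\|\le1$. Hence $\Psi_tV_{t+1}-c_t$ is a supremum of nonnegative convex
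functions, and it has quadratic growth. It follows that $V_t$ has the same
properties as $V_{t+1}$, and that $\Psi_tV_{t+1}(x,u)-u^\top R_tu$ is convex in $u$.
The minimizer $\pi_t^\star$ is therefore unique and continuous. It has linear growth
because $c_t(x,\pi_t^\star(x))\le V_t(x)$. Part (a) gives $\cW\le\E V_0(x_0)$.

The supremum defining $\Psi_tV_{t+1}$ is that of a continuous function over a
continuously varying compact ball. It has a Borel maximizer $e_t^\star(\xi)$
\cite[App.~D]{hernandez}. Put $f_t^\star\triangleq y_t+e_t^\star$. Under $f^\star$,
every controller with finite cost satisfies
\[
c_t(\xi_t)+\E(V_{t+1}(x_{t+1})|\mathcal F_t)=\Psi_tV_{t+1}(\xi_t)\ge V_t(x_t).
\]
Summing expectations gives $\cW\ge\E V_0(x_0)$ and the first inequality in (b).
Strong convexity in $u_0$ gives the second.
\end{proof}

\begin{lem}[Whittle \cite{whittle}]
\label{lem:whittle}
Let $\zeta$ have independent zero-mean entries, and let $k\ge2$. There is a constant
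$C_k$, depending only on $k$, such that for every vector $b$ and matrix $H$,
\begin{align*}
\|b^\top\zeta\|_k&\le C_k\|b\|\max_i\|\zeta_i\|_k,\\
\|\zeta^\top H\zeta-\E(\zeta^\top H\zeta)\|_k
&\le C_k(\tr H^\top H)^{1/2}\max_i\|\zeta_i\|_{2k}^2 .
\end{align*}
\end{lem}

\end{document}
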